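# A SHORT PROOF OF THE COMPACTNESS THEOREM FOR MONOTONE MAPPINGS IN DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Bertsekas' compactness theorem for monotone Dynamic Programming models whose costs increase with the horizon. Suppose that the underlying mapping is continuous along increasing sequences, and that certain level sets in a Hausdorff control space are eventually compact. Then the finite horizon optimal values converge to the optimal value function, this function satisfies Bellman's equation, and an optimal stationary policy exists. The proof constructs the policy first and obtains all three conclusions from one chain of inequalities. It uses no preliminary results of Dynamic Programming. It also dispenses with two hypotheses of the original statement: a Lipschitz-type condition, and the requirement that the terminal function avoid the value $-\infty$.

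## 1. Introduction

A basic question in Dynamic Programming (D.P.) is whether an infinite horizon problem is the limit of its finite horizon truncations. Consider for instance a system $x_{i+1}=g(x_i,u_i)$ with cost per stage $h(x_i,u_i)\ge 0$. One stage of this problem is described by the mapping

(1) $\quad H(x,u,f)=h(x,u)+f[g(x,u)].$

The optimal $k$-stage cost $f_k$ increases with $k$, but its limit may lie below the optimal infinite horizon cost $f^*$. In an example of Bertsekas [1] one takes $x\ge0$, $u>0$, $g(x,u)=2x+u$ and $h(x,u)=x+u$. Then $f_k(0)=0$ for all $k$, whereas $f^*(0)=\infty$.

The main theorem of [1], its Proposition 10, excludes such a gap for a general class of monotone mappings by means of a compactness condition. It also yields Bellman's equation and an optimal stationary policy. The standard proofs rest on general results about the model, which are established beforehand by constructing nearly optimal policies and estimating how their errors accumulate.

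The purpose of this paper is to show that this preparation is unnecessary. The compactness argument needs only the half of the finite horizon D.P. equation that follows at once from monotonicity. It produces a stationary policy, and that policy takes the place of all the nearly optimal ones. Sections 2 and 3 fix the model and state the theorem. The whole proof is that of Proposition 1 in Section 4.

## 2. The Monotone Mappings

We use the framework and notation of [1]. Let $X$ and $U$ be nonempty sets of states and controls. Fix $b\in[-\infty,\infty]$, and denote by $F$ the set of functions from $X$ to $[b,\infty]$. Inequalities, infima and limits of functions are taken pointwise in the extended real numbers.

Throughout the paper $H:X\times U\times F\to[b,\infty]$ is a mapping such that

(2) $\quad f\le f'\ \Rightarrow\ H(x,u,f)\le H(x,u,f')\qquad\forall\,(x,u)\in X\times U.$

For $\mu:X\to U$ and $f\in F$ put

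(3) $\quad T_\mu(f)(x)=H[x,\mu(x),f],\qquad T(f)(x)=\inf_u H(x,u,f).$

The mappings $T_\mu$ and $T$ are monotone. Since $\mu(x)$ may be any element of $U$, we have $T(f)=\inf_\mu T_\mu(f)$.

Two further properties appear in [1]. They are assumed only where stated.

**P1.** For every nondecreasing sequence $\{g_k\}$ in $F$ and all $x,u$,
$$\lim_{k\to\infty}H(x,u,g_k)=H\big(x,u,\lim_{k\to\infty}g_k\big).$$

**P2.** For some real $\alpha>0$ we have $H(x,u,f+r)\le H(x,u,f)+\alpha r$ for all $x,u,f$ and all real constants $r>0$.

Property P2 is a real restriction. For example, take $b=1$ and the exponential cost mapping $H(x,u,f)=e^{h(x,u)}f[g(x,u)]$ with $0\le h<\infty$. It always satisfies P1, but it satisfies P2 only if $h$ is bounded.

## 3. The Optimization Problem

Throughout the paper $f_0\in F$ is a terminal function satisfying the increase condition

(4) $\quad f_0(x)\le H(x,u,f_0)\qquad\forall\,(x,u)\in X\times U.$

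A policy is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$ of functions from $X$ to $U$. It is stationary if all its terms are equal. By (2) and (4), the $k$-stage cost $(T_{\mu_0}\cdots T_{\mu_{k-1}})(f_0)$, read as $f_0$ when $k=0$, is nondecreasing in $k$. We may therefore define

(5) $\quad f_\pi=\lim_{k\to\infty}(T_{\mu_0}\cdots T_{\mu_{k-1}})(f_0),\qquad f^*=\inf_\pi f_\pi,$

(6) $\quad f_k=\inf_\pi\,(T_{\mu_0}\cdots T_{\mu_{k-1}})(f_0),\qquad f_\infty=\lim_{k\to\infty}f_k.$

A policy $\pi$ is optimal if $f_\pi=f^*$. The compactness condition of [1] is the following.

**C.** $U$ is a Hausdorff space, and for some integer $\bar k\ge0$ the sets

(7) $\quad U_k(x,\lambda)=\{u\in U\mid H(x,u,f_k)\le\lambda\}$

are compact for all $x\in X$, all real $\lambda$ and all $k\ge\bar k$.

Proposition 10 of [1] assumes P1, P2, C and $f_0(x)>-\infty$ for all $x$. It concludes that an optimal stationary policy exists and that

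(8) $\quad f^*=T(f^*)=f_\infty=T(f_\infty).$

For stochastic control with nonnegative costs and finitely many controls this goes back to Strauch [5]. Compactness conditions for stochastic models were also given by Schäl [6]. The paper [1] prints no proofs and refers to a 1974 report, which we have not seen. Proofs appear in [2], in [3, Ch. 5] and in [4, Sec. 4.3], with the level sets written in terms of $T^k(f_0)$. These are the simplest earlier proofs known to us. Their route to the statement above, which we summarize from memory, combines a nested compact sets argument with the following results:

a) The finite horizon identity $f_k=T^k(f_0)$ ([1, Prop. 3]).

b) Bellman's equation, and the minimality of $f^*$ among its solutions above $f_0$ ([3, Prop. 5.2], [4, Prop. 4.3.3]).

c) Attainment of the infimum in all sufficiently late steps of the D.P. algorithm.

d) A criterion for optimality of a stationary policy ([3, Prop. 5.4], [4, Prop. 4.3.9]).

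Results a) and b) are the ones that require nearly optimal policies, P2 and $f_0>-\infty$. The route can be shortened by using [1, Prop. 2] in place of b) and d), but it then still passes through a). The proof below uses none of a)–d).

## 4. Main Results

The only fact we quote is that a decreasing sequence of nonempty compact subsets of a Hausdorff space has a common point.

**Proposition 1:** Let P1 and C hold. Then (8) holds and there exists an optimal stationary policy.

**Proof:** *Step 1.* The $k$-stage costs of each policy $\pi$ increase from $f_0$ to $f_\pi$. Also, by (6) and monotonicity,
$$T_{\mu_0}\big[(T_{\mu_1}\cdots T_{\mu_k})(f_0)\big]\ \ge\ T_{\mu_0}(f_k)\ \ge\ T(f_k).$$
Taking infima over $\pi$ in these two statements gives, for all $k$,

(9) $\quad f_0\le f_k\le f_{k+1}\le f^*,\qquad T(f_k)\le f_{k+1}.$

*Step 2.* We construct $\mu:X\to U$ such that

(10) $\quad T_\mu(f_\infty)\le f_\infty.$

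If $f_\infty(x)=+\infty$, any value of $\mu(x)$ will do. Otherwise choose real numbers $\lambda_k>f_\infty(x)$ decreasing to $f_\infty(x)$. The compact sets $U_k(x,\lambda_k)$, $k\ge\bar k$, are nonempty because $\inf_uH(x,u,f_k)\le f_{k+1}(x)<\lambda_k$ by (9). They decrease because $f_k$ increases and $\lambda_k$ decreases. Let $\mu(x)$ be a common point. Then $H[x,\mu(x),f_k]\le\lambda_k$ for all $k\ge\bar k$, and letting $k\to\infty$ with P1 gives (10) at $x$.

*Step 3.* From $f_0\le f_\infty$ and (10) we get $T_\mu^k(f_0)\le f_\infty$ for all $k$. Hence for every $\nu:X\to U$,

(11) $\quad f^*\le f_{\{\nu,\mu,\mu,\ldots\}}=\lim_{k\to\infty}(T_\nu T_\mu^k)(f_0)\le T_\nu(f_\infty).$

Taking the infimum over $\nu$, and then using (10) and (9), we obtain
$$f^*\le T(f_\infty)\le T_\mu(f_\infty)\le f_\infty\le f^*.$$
Equality holds throughout, which proves (8). Now (11) with $\nu=\mu$ shows that $\{\mu,\mu,\ldots\}$ is optimal. Q.E.D.

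Proposition 1 contains Proposition 10 of [1], since it has the same conclusions and fewer hypotheses. The identity a) and the minimality property in b) are not implicit in the proof, for both can fail under the hypotheses of Proposition 1. To see this we adapt Counterexample 1 of [1] so that its control space is compact.

**Counterexample 1:** Let $X=\{0\}$, $U=[0,1]$, $b=0$ and $f_0=0$. Put $H(0,u,f)=u$ if $f(0)=0$ and $u>0$, and put $H(0,u,f)=1$ otherwise. Conditions (2) and (4) are clear. Property P1 holds because a nondecreasing sequence with positive limit is eventually positive. Every policy has positive one-stage cost, so $f_k=f^*=1$ for $k\ge2$. For these $k$ the sets (7) are empty or equal to $U$, and thus C holds. However $T(f_0)=f_0$. Hence $T^k(f_0)\ne f_k$ for $k\ge2$, and $f_0$ is a fixed point of $T$ strictly below $f^*$.

Property P1 cannot be dropped, even in the presence of P2.

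**Counterexample 2:** Let $X=\{0,1,2,\ldots\}$, let $U$ be a single point, and let $b=0$ and $f_0=0$. Put
$$H(0,u,f)=\inf_{n\ge1}f(n),\qquad H(1,u,f)=1,\qquad H(n,u,f)=f(n-1)\quad(n\ge2).$$
Then (2), (4) and C hold, and P2 holds with $\alpha=1$. By induction $f_k$ is the indicator function of $\{1,\ldots,k\}$. As there is only one policy, $f^*$ is the indicator function of $\{1,2,\ldots\}$. Thus $f^*(0)=0$ while $T(f^*)(0)=1$.

The same proof gives the form of the theorem found in [2]–[4], which concerns the iterates of the D.P. algorithm. Again neither P2 nor $f_0>-\infty$ is needed.

**Proposition 2:** Let P1 hold, and let C hold with $T^k(f_0)$ in place of $f_k$ in (7). Then $f^*=T(f^*)$, an optimal stationary policy exists, and $T^k(f)\to f^*$ for every $f\in F$ with $f_0\le f\le f^*$.

**Proof:** Steps 2 and 3 use no property of the sequence $\{f_k\}$ except (9) and the compactness of its level sets. The sequence $\{T^k(f_0)\}$ also satisfies (9). Indeed it is nondecreasing by (4), it satisfies the last relation of (9) with equality, and induction using (9) gives $T^k(f_0)\le f_k\le f^*$. Steps 2 and 3, applied to this sequence and its limit, therefore give an optimal stationary policy and $\lim_k T^k(f_0)=f^*=T(f^*)$. Finally, $f_0\le f\le f^*$ implies $T^k(f_0)\le T^k(f)\le f^*$. Q.E.D.

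Under the full hypotheses of [1] the two compactness conditions coincide, so the D.P. algorithm converges to $f^*$ as well. This follows from the identity a), which is a separate proposition of [1] and was not used above. For completeness we include its standard proof.

**Proposition 3** ([1, Prop. 3])**:** If P2 holds and $f_0(x)>-\infty$ for all $x$, then $f_k=T^k(f_0)$ for all $k$.

**Proof:** Relation (9), which rests only on (2) and (4), gives $T^k(f_0)\le f_k$. For the converse we show by induction that for each $\varepsilon>0$ some policy has $k$-stage cost at most $T^k(f_0)+\varepsilon$. This is trivial for $k=0$. Assuming it for $k$, take a policy whose $k$-stage cost $c$ satisfies $c\le T^k(f_0)+\varepsilon/(2\alpha)$. Since $T^{k+1}(f_0)\ge f_0>-\infty$, we can choose $\nu:X\to U$ with $T_\nu[T^k(f_0)]\le T^{k+1}(f_0)+\varepsilon/2$. By (2) and P2,
$$T_\nu(c)\le T_\nu[T^k(f_0)]+\varepsilon/2\le T^{k+1}(f_0)+\varepsilon.$$
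The left side is the $(k+1)$-stage cost of the policy obtained by placing $\nu$ first. Q.E.D.

The individual devices in the proof of Proposition 1 are classical. The use of nested compact level sets is taken from Bertsekas [1], [2] and Schäl [6]. Bounding the cost of a stationary policy by iterating an inequality such as (10) is familiar from negative D.P. [5], and it is the idea behind [1, Prop. 2]. Placing an arbitrary control before an optimal policy, as in (11), is the usual argument for one half of Bellman's equation. Our contribution is the observation that the inequality $T(f_k)\le f_{k+1}$ suffices to start the argument, and that in this order the three devices prove the whole theorem with no error estimates.

Among related treatments, Szepesvári [7] studies abstract increasing models under semicontinuity assumptions. We have not compared that work in detail, and we claim no priority for the removal of P2 in special cases such as finite $U$. The optimality results of the recent order-theoretic papers [8], [9] assume that each $T_\mu$ has a unique fixed point. This need not hold here, as the mapping $H(x,u,f)=f(x)$ shows.

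Two limitations of [1] remain. The function $\mu$ is selected separately at each state, so the proof does not provide a measurable policy when one is required. The argument also depends on the increase condition (4), and so it does not cover general problems with costs of both signs.
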